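# Hyperparameter Decoupling Removes the Fold-Size Bias of Cross-Validation at Low Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperparameter decoupling replaces the penalties of a training problem by constraints, which makes the lower level of a bilevel tuning program fully convex. In $T$-fold cross-validation this step changes the program, because the folds share a radius instead of a penalty parameter. We determine the effect on the final model for least squares with Gaussian design and convex penalties. At every noise level, the model refitted at the selected radius is asymptotically at least as accurate as the best-tuned fold models. At low noise, under a conditioning assumption, it attains the oracle risk of the full sample with a fixed number of folds. For one penalty, the required number of folds has a sharp threshold. Shared-penalty cross-validation has neither guarantee. For the lasso, its risk can exceed the oracle risk by an arbitrarily large factor, whatever fixed rescaling of the penalty is used.

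## 1 Introduction

Cross-validation (CV) chooses hyperparameters on subsamples and then uses them on the full sample. Let $l_t$ and $L_t$ be the training and validation losses of fold $t$, and let $P=(P_1,\dots,P_J)$ be convex penalties. The usual procedure solves the bilevel program (BLP)

$$\min_{\lambda\ge0}\ \sum_{t=1}^T L_t(x^t)\quad\text{s.t.}\quad x^t\in\arg\min_x\{l_t(x)+\langle\lambda,P(x)\rangle\},\quad t=1,\dots,T. \tag{1}$$

Gao et al. (2022) move the penalties into the lower-level (LL) constraints. The LL value function becomes convex, and their difference-of-convex algorithm VF-iDCA applies. Their cross-validated example (Appendix C) gives all folds the same radius:

$$\min_{r\ge0}\ \sum_{t=1}^T L_t(x^t)\quad\text{s.t.}\quad x^t\in\arg\min_x\{l_t(x): P(x)\le r\},\quad t=1,\dots,T. \tag{2}$$

Their equivalence results concern a single LL problem. Applied to (1), they would produce the pooled constraint $\sum_tP(x^t)\le r$. Program (2) is different.

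For example, fit a scalar $x$ to the observations $1$ and $3$ with two folds and $P(x)=|x|$. In (1), the sum of squared validation errors has minimum $8$, at $\lambda=0$, and the refitted model is $2$. In (2), it has minimum $4$, at $r=1$, and the refitted model is $1$.

We ask which of the two programs selects the better model.

### 1.1 Related Work

**Cross-validation.** Chatterjee and Jafarov (2015) and Homrighausen and McDonald (2017) give convergence rates for CV over a lasso radius. Chetverikov et al. (2021) give rates for CV over the penalty. Rates do not detect the constant-factor effects studied here. Kato (2009) shows that the two forms have different degrees of freedom.

When the dimension is proportional to the sample size, Miolane and Montanari (2021) show that shared-penalty CV for the lasso is within $O(T^{-1/2})$ of the oracle risk. Leave-one-out and generalized CV are asymptotically optimal for ridge regression (Patil et al., 2021). For fixed $T$, the selected penalty is tuned to the wrong sample size, an effect we call *fold-size bias*. The preprint arXiv:2612.48699 shows that this bias can have either sign for the lasso. It also shows that no rule based on the limiting penalty, validation error and model size corrects it for all signals.

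**Risk at a given hyperparameter.** The low-noise risk formulas below originate with Donoho et al. (2011), Oymak et al. (2013) and Thrampoulidis, Panahi and Hassibi (2015). Our starting point is the finding of Oymak et al. that a constraint at the *known* value $P(\theta)$ of the true signal performs as well as the best penalty. Their best multiplier for the square-root loss is likewise independent of the sample size.

We use the Gaussian min-max theorem and the localized Gaussian width of Chatterjee (2014). Han (2023) gives exact risk asymptotics under a fixed convex constraint.

### 1.2 Motivations and Contributions

The value $P(\theta)$ does not depend on the sample size, so a radius might transfer from the folds to the full sample without correction. However, CV only finds a radius that is nearly optimal on the folds. We must show that every such radius remains nearly optimal on the full sample. Our contributions are the following.

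- For arbitrary convex penalties, refitting at a shared radius does not increase the risk asymptotically (Theorem 3.1).
- At low noise, (2) attains the full-sample oracle risk once $T>1/(1-\delta)$, where $\delta$ is the effective dimension per observation. For one penalty, its normalized risk diverges when $T<1/(1-\delta)$ (Theorem 3.2). The positive result covers $o(n/\log n)$ hyperparameters for a block-weighted lasso.
- We compute the limiting risk of (1) in the same regime and show that it violates both guarantees by unbounded factors (Theorem 3.3 and Corollary 3.1).

**Table 1.** Guarantees for CV with a fixed number of folds. The assumptions differ between rows.

| Work | Shared | Penalties | Guarantee |
|---|---|---|---|
| Chatterjee and Jafarov; Homrighausen and McDonald | radius | lasso type | rate |
| Chetverikov et al. | penalty | lasso | rate |
| Miolane and Montanari | penalty | lasso | oracle $+\,O(T^{-1/2})$ |
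| Theorem 3.1 | radius | convex | fold oracle $+\,o(1)$ |
| Theorem 3.2 (low noise) | radius | convex, well conditioned | oracle $+\,o(1)$ |

## 2 Decoupled Cross-Validation

We observe $y_j=\langle a_j,\theta\rangle+\sigma z_j$ for $j=1,\dots,n$. The vectors $a_j\sim N(0,\Sigma)$ in $\mathbb R^p$ and the variables $z_j\sim N(0,1)$ are independent, with $\Sigma\succ0$ and $\sigma>0$. The normalized excess risk is

$$\mathcal E(x)=\|\Sigma^{1/2}(x-\theta)\|^2/\sigma^2 .$$

The number $T\ge2$ is fixed and $n\to\infty$. All other objects, including the convex penalties $P_i:\mathbb R^p\to\mathbb R_+$, may depend on $n$. We write "whp" for "with probability tending to one", and $v_+,v_-$ for positive and negative parts.

Split the data into equal folds $I_1,\dots,I_T$ and put $I_0=\emptyset$. Define

$$l_t(x)=\tfrac12\sum_{j\notin I_t}(y_j-\langle a_j,x\rangle)^2 .$$

This loss uses a fraction $\kappa_t$ of the data, where $\kappa_0=1$ and $\kappa_t=\bar\kappa:=1-1/T$ for $t\ge1$. Let $x^t(r)$ and $x^t[\lambda]$ be the constrained and penalized fits. Thus $t=0$ denotes the refit. Set

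$$\mathrm{CV}(r)=\frac1{n\sigma^2}\sum_{t=1}^T\sum_{j\in I_t}\big(y_j-\langle a_j,x^t(r)\rangle\big)^2,$$

and define $\mathrm{CV}[\lambda]$ in the same way. The normalization does not affect the minimizers.

**Assumption 2.1.** The hyperparameters range over deterministic finite sets $\mathcal R$ and $\Lambda$ of cardinality $e^{o(n)}$. The LL problems have solutions, and each fit is a measurable function of its own training data.

Call $r\in\mathcal R$ *admissible* if $l_t(x^t(r))>0$ for $t=1,\dots,T$. This excludes radii at which a fold is interpolated, which correspond to $\lambda=0$. Let $\hat r$ minimize $\mathrm{CV}(r)$ over admissible radii, and let $\hat\lambda$ minimize $\mathrm{CV}[\lambda]$ over $\Lambda$.

**Lemma 2.1.** Under Assumption 2.1, whp and uniformly over $r\in\mathcal R$,

$$\mathrm{CV}(r)=(1+o(1))\Big(1+\frac1T\sum_{t=1}^T\mathcal E(x^t(r))\Big).$$

The same holds over $\Lambda$.

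Assumption 2.1 is in force from now on. All proofs are in Appendix A.

## 3 Theoretical Investigations

We use the variable $w=\Sigma^{1/2}(x-\theta)/\sigma$, so that $\mathcal E(x)=\|w\|^2$. Write

$$F_t(w)=\sqrt{2l_t(x)/(n\sigma^2)},$$

and let $w^t(r)$ correspond to $x^t(r)$.

### 3.1 Refitting at Any Noise Level

**Theorem 3.1 (Refitting does not hurt).** Suppose $\log p=o(n)$, and fix $R,\epsilon>0$. Whp, for every admissible $r$ and every fold $t\ge1$ with $\|w^t(r)\|\le R$,

$$\|w^0(r)\|\le\|w^t(r)\|+\epsilon .$$

Consequently, if $\mathrm{CV}(\hat r)=O_P(1)$, then

$$\mathcal E(x^0(\hat r))\le \mathrm{CV}(\hat r)-1+o_P(1)=\min_{r\ \rm admissible}\frac1T\sum_{t=1}^T\mathcal E(x^t(r))+o_P(1).$$

The optimal value of (2) is therefore an asymptotic upper bound on the prediction error of the final model. The constraint set need not contain $\theta$.

### 3.2 Oracle Risk at Low Noise

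Choose scales $\nu_i>0$, used only in the analysis, and define

$$H_i(w)=\frac{P_i(\theta+\sigma\Sigma^{-1/2}w)-P_i(\theta)}{\sigma\nu_i},\qquad b_i(r)=\frac{r_i-P_i(\theta)}{\sigma\nu_i}.$$

The constraint $P(x)\le r$ becomes $H(w)\le b(r)$. Let $h_i$ be the support function of $S_i=\partial H_i(0)$, so that $h\le H$. For $g\sim N(0,I_p/n)$ and $\tau\in\mathbb R_+^J$, put

$$d(\tau)=\mathbb E\,\mathrm{dist}^2\Big(g,\sum_i\tau_iS_i\Big),\qquad \delta_n=\inf_{\tau\ge0}d(\tau).$$

The number $n\delta_n$ is the standard upper estimate of the statistical dimension of the descent cone (Amelunxen et al., 2014).

**Assumption 3.1.** There is a constant $C\ge1$ such that the following hold.

- (a) $p\le Cn$, $J=o(n)$ and $\delta_n\to\delta\in(0,1)$.
- (b) The map $h:\mathbb R^p\to\mathbb R^J$ is $C$-Lipschitz. For each $v\in\mathbb R_+^J$ there is $a$ with $h(a)\le-v$ and $\|a\|\le C\|v\|$.
- (c) For each fixed $R$, $\ \eta_n(R):=\sup_{\|w\|\le R}\|H(w)-h(w)\|\to0$.

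Part (b) is a uniform Slater condition, and part (c) is the low-noise condition. Section 3.4 verifies them in examples.

Under this assumption $d$ is continuously differentiable and has a minimizer $\tau^*$ (Appendix A.3). Fix a cap $R$ and define

$$\psi_\kappa(\tau)=\min_{0\le\rho\le R}\Big\{\sqrt{\kappa(1+\rho^2)}-\rho\sqrt{d(\tau)}\Big\}.$$

The minimizing $\rho$, the gradient and the tangent intercept are

$$\rho_\kappa=\min\Big\{R,\sqrt{\tfrac{d}{(\kappa-d)_+}}\Big\},\qquad \beta_\kappa=\nabla\psi_\kappa=-\frac{\rho_\kappa\nabla d}{2\sqrt d},\qquad V_\kappa=\psi_\kappa-\langle\tau,\beta_\kappa\rangle. \tag{3}$$

When $\rho_\kappa<R$, we have $\psi_\kappa=\sqrt{\kappa-d}$.

**Lemma 3.1.** Let Assumption 3.1 hold. Let $\mathcal T\subset\mathbb R_+^J$ be deterministic, bounded uniformly in $n$, and of cardinality $e^{o(n)}$. There are $c_R>0$ and $\zeta_n\to0$ such that whp the following hold for all $\tau\in\mathcal T$ and $t=0,\dots,T$, with $\kappa=\kappa_t$.

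- **(L)** For all $\|w\|\le R$,
$$F_t(w)+\langle\tau,H(w)\rangle\ge\psi_\kappa(\tau)+c_R\big(\|w\|-\rho_\kappa(\tau)\big)^2-\zeta_n .$$
- **(U)** Some $w^\circ$ satisfies
$$\|w^\circ\|\le\rho_\kappa(\tau)+\zeta_n,\qquad H(w^\circ)\le\beta_\kappa(\tau),\qquad F_t(w^\circ)\le(V_\kappa(\tau)+\zeta_n)_+ .$$

**Theorem 3.2 (Oracle risk and the number of folds).** Let Assumption 3.1 hold, and suppose that $\mathcal R$ contains a point $r^\star$ with $\|b(r^\star)\|\to0$.

1. The minimum of $\mathcal E(x^0(r))$ over all $r\in\mathcal R$ with $l_0(x^0(r))>0$ converges in probability to $\delta/(1-\delta)$.
2. If $T>1/(1-\delta)$ and $\nabla d(\tau^*)=0$, then in probability
$$\mathrm{CV}(\hat r)-1\to\frac{\delta}{\bar\kappa-\delta},\qquad \mathcal E(x^0(\hat r))\to\frac{\delta}{1-\delta}.$$
3. If $T<1/(1-\delta)$ and $J=1$, then the infimum of $\mathcal E(x^0(r))$ over admissible $r$ tends to infinity in probability.

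The condition $\nabla d(\tau^*)=0$ is automatic for $J=1$. It is also automatic when the penalties act on disjoint blocks and $\Sigma$ is block diagonal. Section 4 treats cases where it fails. In particular, two folds suffice in part 2 when $\delta<1/2$. The procedure needs no estimate of $\sigma$, $\delta$ or the degrees of freedom.

### 3.3 Comparison with a Shared Penalty

Let $J=1$ and write $\mu=\lambda\nu_1/(n\sigma)$. We allow the refit to use $c\hat\lambda$ for a fixed $c>0$. Summed losses, as in Gao et al. (2022), correspond to $c=1$. Averaged losses correspond to $c=1/\bar\kappa$.

**Theorem 3.3.** Let Assumption 3.1 hold with $J=1$ and $\delta<\bar\kappa$. Suppose that $d$ converges pointwise to a function $d_\infty$ with a unique minimizer $\tau_\infty>0$. Suppose that the grid values of $\mu$ lie in a fixed compact subset of $(0,\infty)$, and that one of them converges to

$$\mu_T:=\tau_\infty\sqrt{\bar\kappa-\delta}.$$

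Then, in probability,

$$\hat\mu\to\mu_T,\qquad \mathcal E(x^0[c\hat\lambda])\to\frac{d_\infty(\tau_c)}{1-d_\infty(\tau_c)},$$

where $\tau_c$ is the unique solution in $\{d_\infty<1\}$ of

$$\tau\,\frac{1-d_\infty(\tau)+\tau d_\infty'(\tau)/2}{\sqrt{1-d_\infty(\tau)}}=c\,\mu_T. \tag{4}$$

The limiting risk exceeds $\delta/(1-\delta)$ unless $c=\sqrt{(1-\delta)/(\bar\kappa-\delta)}$.

The only correct rescaling thus depends on the unknown signal through $\delta$.

### 3.4 Validity in Applications

**One penalty.** Let $\Sigma$ have bounded condition number, and take $\nu_1$ to be the least norm in $\Sigma^{-1/2}\partial P(\theta)$. The least-norm element $e$ of $S_1$ then satisfies $\|e\|=1$ and $h(-e)=-1$. Hence Assumption 3.1(b) holds if the largest and least norms in $\partial P(\theta)$ have bounded ratio. This covers the lasso, the group lasso and the nuclear norm when a positive fraction of the coordinates, groups or singular values is nonzero.

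By Dini's theorem, (c) holds for every convex penalty if $\sigma$ decreases fast enough. For the lasso much less is needed. Take $\Sigma=I$ and $\nu_1=\sqrt n$, and let $\theta_{\min}$ be the least nonzero $|\theta_j|$. The inequality

$$|a+x|\le|a|+\mathrm{sgn}(a)x+\frac{x^2}{2|a|}\qquad(a\ne0)$$

gives $\eta_n(R)\le\sigma R^2/(2\sqrt n\,\theta_{\min})$. So (c) holds whenever $\sqrt n\,\theta_{\min}/\sigma\to\infty$, however slowly.

**Many penalties.** Let $\Sigma=I$ and $p\asymp n$, and let $P_i$ be the $\ell_1$ norm of the $i$th of $J$ equal blocks. Suppose that each block has a fraction of nonzero entries bounded away from zero, and that these entries and $\sigma$ are of order one.

Take $\nu_i=\sqrt{n/J}$. The preceding arguments, applied blockwise, give (b) and $\eta_n(R)=O(R^2\sqrt{J/n})$. A grid of mesh $1/n$ on $[0,n^2]^J$ contains a suitable $r^\star$. It satisfies Assumption 2.1 when $J=o(n/\log n)$.

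**Corollary 3.1 (Unbounded separation).** Consider the lasso with $\Sigma=I$, $p=n$, $\|\theta\|_0/n\to s\in(0,1)$ and $\sqrt n\,\theta_{\min}/\sigma\to\infty$. Use grids as in Theorems 3.2 and 3.3. There is $s_T\in(0,1)$ such that, for all $s<s_T$, program (2) attains the oracle risk, which is less than $T-1$. The limiting risk of $x^0[c\hat\lambda]$ behaves as follows.

1. For every fixed $c>0$, it tends to infinity as $s\uparrow s_T$.
2. If $c^2\bar\kappa<1$, and in particular if $c=1$, its ratio to the fold-oracle risk $\delta/(\bar\kappa-\delta)$ tends to infinity as $s\downarrow0$.

Part 2 shows that Theorem 3.1 fails for (1).

## 4 Extension to Slack Penalties

If $\partial_id(\tau^*)>0$, constraint $i$ is slack at the best model. CV then need not identify its radius, and a radius that is harmless on the folds may bind after refitting. This can be repaired by breaking near-ties toward large radii.

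For $\epsilon>0$, let $\mathcal R_\epsilon$ be the set of admissible $r$ with $\mathrm{CV}(r)\le(1+\epsilon)\mathrm{CV}(\hat r)$. Let $\hat r^\epsilon$ be its coordinatewise maximum.

**Theorem 4.1.** Let Assumption 3.1 hold with $J$ bounded and $\delta<\bar\kappa$, and let $\mathcal R$ contain a point $r^\star$ with $\|b(r^\star)\|\to0$. Suppose that $d(\tau)-\delta_n\ge\|\tau-\tau^*\|^2/C$ for all $\tau\ge0$. There is a constant $C'$ such that, for each sufficiently small $\epsilon>0$, whp

$$\Big|\mathcal E(x^0(\hat r^\epsilon))-\frac\delta{1-\delta}\Big|\le C'\epsilon^{1/4}.$$

This covers the elastic net $P=(\|x\|_1,\frac12\|x\|^2)$ with $\Sigma=I$, $\|\theta\|_0\asymp n$ and $\sqrt n\,\theta_{\min}/\sigma\to\infty$. Take $\nu=(\sqrt n,\|\theta\|)$. The vector

$$a=-\frac{\sqrt n\,\mathrm{sgn}(\theta)}{\|\theta\|_0}-\frac{\theta}{\|\theta\|}$$

verifies (b), and $H_2-h_2=\sigma\|w\|^2/(2\|\theta\|)$ verifies (c). Moreover,

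$$d(\tau)=d(\tau_1,0)+\tau_2^2+\frac{2\|\theta\|_1}{\sqrt n\,\|\theta\|}\tau_1\tau_2 .$$

The growth condition follows because $d(\cdot,0)$ is uniformly strongly convex.

## 5 Conclusion

Decoupling each fold with a common radius defines a different tuning method from shared-penalty CV. It makes refitting safe and, at low noise, removes the fold-size bias above a sharp threshold on the number of folds.

Our results concern squared loss, Gaussian design and global minimization over a fine finite grid. They do not cover the hinge loss or the stationary points computed by VF-iDCA, and we report no experiments. At moderate noise we prove only Theorem 3.1, and we do not claim that (2) always outperforms (1).

## A Detailed Proofs

An event is *overwhelming* if it fails with probability at most $e^{-cn}$ for all large $n$, uniformly in the hyperparameter considered. An intersection of $e^{o(n)}$ such events holds whp. We use Gaussian concentration for Lipschitz functions without further comment.

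We have $F_t(w)=\|G(w,-1)\|/\sqrt n$, where $G$ is a standard Gaussian matrix with $\kappa_tn$ rows. Take independent $\xi\sim N(0,I_{\kappa_tn}/n)$, $g\sim N(0,I_p/n)$ and $g_0\sim N(0,1/n)$, and set

$$\widetilde F_t(w)=\Big(\|\xi\|\sqrt{1+\|w\|^2}-\langle g,w\rangle+g_0\Big)_+ .$$

Write the norm in $F_t$ as a maximum over the unit ball. The Gaussian min-max theorem (Gordon, 1988; Thrampoulidis, Oymak and Hassibi, 2015) then gives, for nonempty compact $W$, continuous $f$ and real $v$,

$$\mathbb P\big(\min_W(F_t+f)<v\big)\le2\,\mathbb P\big(\min_W(\widetilde F_t+f)\le v\big). \tag{5}$$

If $W$ is also convex, it gives

$$\mathbb P\big(\min_WF_t>v\big)\le2\,\mathbb P\big(\min_W\widetilde F_t>v\big). \tag{6}$$

The usual statement of (6) has a weak inequality on the right. Applying it at $v'\downarrow v$ gives this form. For any fixed tolerance, $\|\xi\|$ is overwhelmingly within that tolerance of $\sqrt{\kappa_t}$, and $g_0$ of $0$.

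### A.1 Proof of Lemma 2.1

Conditionally on the training data of fold $t$, its validation sum has the law $\sigma^2(1+\mathcal E(x^t))\chi^2_{n/T}$. For each fixed $\epsilon$, the chi-square variable is overwhelmingly within a factor $1\pm\epsilon$ of $n/T$. Take a union bound over folds and hyperparameters, and let $\epsilon\to0$ sufficiently slowly. ∎

### A.2 Proof of Theorem 3.1

Assume $\epsilon\le1$. Fix $r$ and let $K$ be its feasible set in the variable $w$. We may assume $\rho_0:=\mathrm{dist}(0,K)\le R$. On $[\rho_0,R+2]$ define

$$M(\rho)=\mathbb E\max\{\langle g,w\rangle:w\in K,\ \|w\|\le\rho\},\qquad \Psi_\kappa(\rho)=\sqrt{\kappa(1+\rho^2)}-M(\rho).$$

The function $M$ is continuous, concave and nondecreasing, with values in $[0,(R+2)\sqrt{p/n}]$. Hence, for $\kappa\in\{\bar\kappa,1\}$, the minimizer $m_\kappa$ of $\Psi_\kappa$ satisfies

$$\Psi_\kappa(\rho)\ge\Psi_\kappa(m_\kappa)+c(\rho-m_\kappa)^2,$$

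where $c>0$ depends only on $R$. Since $\Psi_1-\Psi_{\bar\kappa}$ is positive and increasing,

$$m_1\le m_{\bar\kappa},\qquad \Psi_1(m_1)\ge\Psi_{\bar\kappa}(m_{\bar\kappa}). \tag{7}$$

Put $\zeta=c\epsilon^2/8$. Partition $[\rho_0,R+2]$ into $O(1+\sqrt{p/n})$ intervals on each of which $M$ increases by at most $\zeta/4$. Concentration at the endpoints shows that, overwhelmingly, $\langle g,w\rangle\le M(\|w\|)+\zeta/2$ for all $w\in K$ with $\|w\|\le R+2$. By (5), overwhelmingly,

$$F_t(w)\ge\Psi_{\kappa_t}(\|w\|)-\zeta\quad\text{for all such }w. \tag{8}$$

Next evaluate $\widetilde F_t$ at the maximizer in the definition of $M(m_{\kappa_t})$. By (6), overwhelmingly some $\bar w^t\in K$ satisfies

$$\|\bar w^t\|\le m_{\kappa_t},\qquad F_t(\bar w^t)\le\big(\Psi_{\kappa_t}(m_{\kappa_t})+\zeta\big)_+. \tag{9}$$

Whp, (8) and (9) hold for all $r$ and $t$ simultaneously.

Now let $r$ be admissible, $t\ge1$ and $\|w^t(r)\|\le R$. Admissibility and (9) force $\Psi_{\bar\kappa}(m_{\bar\kappa})+\zeta>0$. By (7), the positive part in (9) can be dropped for both sample sizes. Comparing (8) with (9) gives

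$$m_{\bar\kappa}\le\|w^t(r)\|+\epsilon/2.$$

In particular, $m_1\le R+1/2$.

The convex set $\{w\in K:F_0(w)\le\Psi_1(m_1)+\zeta\}$ contains $\bar w^0$ and $w^0(r)$. By (8), it has no point with norm in $(m_1+\epsilon/2,R+2]$. Since $\|\bar w^0\|\le m_1$, convexity gives

$$\|w^0(r)\|\le m_1+\epsilon/2\le\|w^t(r)\|+\epsilon .$$

For the last assertion, apply this at $\hat r$ to the fold of least risk and use Lemma 2.1. ∎

### A.3 Proof of Lemma 3.1

**Properties of $d$.** Let $u(\tau)$ be $g$ minus its projection onto $\sum_i\tau_iS_i$. By Moreau's decomposition, $u(\tau)$ maximizes

$$\langle g,w\rangle-\tfrac12\|w\|^2-\langle\tau,h(w)\rangle,$$

and the maximum is $\frac12\|u(\tau)\|^2$. The projection property also gives

$$\langle g,w\rangle-\langle\tau,h(w)\rangle\le\|u\|\|w\|,\qquad \langle g,u\rangle=\|u\|^2+\langle\tau,h(u)\rangle. \tag{10}$$

Strong concavity of the maximized function yields

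$$\|u(\tau)\|^2\ge\|u(\tau')\|^2-2\langle\tau-\tau',h(u(\tau'))\rangle+\|u(\tau)-u(\tau')\|^2. \tag{11}$$

Adding (11) to its version with $\tau,\tau'$ exchanged shows that $u$ is $C$-Lipschitz in $\tau$. Hence $\nabla d=-2\,\mathbb E\,h(u)$, and this gradient is $2C^2$-Lipschitz.

For $\tau\ne0$, apply the inequality in (10) to the vector $a$ that Assumption 3.1(b) provides for $v=\tau/\|\tau\|$. Taking expectations gives

$$\sqrt{d(\tau)}\ge\|\tau\|/C. \tag{12}$$

So $\tau^*$ exists and is bounded. It satisfies $\nabla d(\tau^*)\ge0$ and $\langle\tau^*,\nabla d(\tau^*)\rangle=0$. Taking expectations in (11) with $\tau'=\tau^*$ gives $\mathbb E\|u(\tau)-u(\tau^*)\|^2\le d(\tau)-\delta_n$. Therefore

$$\|\nabla d(\tau)-\nabla d(\tau^*)\|\le2C\sqrt{d(\tau)-\delta_n}. \tag{13}$$

For $J=1$, Jensen's inequality gives $d'(0)=-2\,\mathbb E\,h(g)\le0$, so $d'(\tau^*)=0$. The same argument applies to each coordinate when $d$ is separable.

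**Restoring feasibility.** Let $\eta=\eta_n(R+2)$. We claim that if $\|w\|\le R+1$, $\|(h(w)-b)_+\|\le\epsilon$ and $C(\epsilon+\eta)\le1$, then

$$\text{some }w'\text{ satisfies }H(w')\le b\text{ and }\|w'-w\|\le C(\epsilon+\eta). \tag{14}$$

Otherwise, separation gives a unit vector $\omega\ge0$ with $\langle\omega,H(w')-b\rangle>0$ on that whole ball. Choose $a$ with $h(a)\le-(\epsilon+\eta)\omega$ and $\|a\|\le C(\epsilon+\eta)$. Subadditivity of $h$ gives

$$\langle\omega,H(w+a)-b\rangle\le\eta+\epsilon-(\epsilon+\eta)=0,$$

which is a contradiction.

**The two estimates.** It suffices to show that (L) and (U) are overwhelming for each fixed tolerance $\zeta$. A union bound and a slowly decreasing $\zeta_n$ then finish the proof. We omit the arguments $\kappa,\tau$.

The map $g\mapsto u$ is $1$-Lipschitz. Hence $\mathrm{Var}\,\|u\|\le1/n$ and

$$\mathbb E\|h(u)-\mathbb E h(u)\|^2\le C^2J/n\to0.$$

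For any fixed tolerance, overwhelmingly, $\|u\|$ is within that tolerance of $\sqrt d$, and $h(u)$ of $-\nabla d/2$. Also $\|g\|\le\sqrt C+1$ overwhelmingly. The quantities $\tau$, $d$, $1/d$ and $\nabla d$ are uniformly bounded.

By (10) and (5), overwhelmingly,

$$F_t(w)+\langle\tau,h(w)\rangle\ge\sqrt{\kappa(1+\|w\|^2)}-\|w\|\sqrt d-\zeta\qquad(\|w\|\le R).$$

The right side is strongly convex in $\|w\|\in[0,R]$, and $H\ge h$. This proves (L).

For (U), put $\tilde w=\rho u/\sqrt d$. Up to arbitrarily small fixed errors, overwhelmingly,

$$\|\tilde w\|=\rho,\qquad h(\tilde w)=\beta,\qquad \langle g,\tilde w\rangle=\rho\sqrt d+\langle\tau,\beta\rangle,$$

where the last relation uses (10). By (14), a correspondingly small displacement puts $\tilde w$ in the deterministic compact convex set

$$W=\{w:H(w)\le\beta,\ \|w\|\le\rho+\zeta\}.$$

At the displaced point, $\widetilde F_t\le(V+\zeta)_+$. Inequality (6) gives (U). ∎

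### A.4 Proof of Theorem 3.2

For $\kappa\in\{\bar\kappa,1\}$ with $\kappa>\delta$, write $\rho^*_\kappa=\sqrt{\delta/(\kappa-\delta)}$. Let $R_0$ exceed these numbers by $2$, and set $R=2C^2R_0$.

For each $r\in\mathcal R$ with $\|b(r)_-\|\le CR_0$, choose a maximizer $\tau_\kappa(r)$ of $\psi_\kappa(\tau)-\langle\tau,b(r)\rangle$ over $\tau\ge0$. By (12), this function is at most $1+R-R\|\tau\|/(2C)$. At $\tau=0$ it is at least $-R\sqrt C$. So the maximizers exist and are uniformly bounded. They satisfy

$$\beta_\kappa(\tau)\le b(r),\qquad \tau_i\big(b_i(r)-\beta_{\kappa,i}(\tau)\big)=0\quad\text{for all }i. \tag{15}$$

Let $\mathcal T$ consist of these maximizers and $\tau^*$. We work on the events of Lemmas 2.1 and 3.1, and on the event that every $F_t$ is $(\sqrt C+2)$-Lipschitz. The last event holds whp by the standard bound on the norm of a Gaussian matrix. All error terms below are uniform.

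**Step 1: the risk of a fit.** Suppose that $w=w^t(r)$ has $F_t(w)>0$ and $\|w\|\le R_0$. Since $b(r)\ge h(w)$, the vector $\tau=\tau_\kappa(r)$ is defined for $\kappa=\kappa_t$.

By (15), the point in (U) is feasible. Thus $0<F_t(w)\le V_\kappa(\tau)+\zeta_n$. Also $\langle\tau,H(w)\rangle\le\langle\tau,\beta_\kappa(\tau)\rangle$. Adding these bounds and using (L), we obtain

$$\|w^t(r)\|=\rho_\kappa(\tau_\kappa(r))+o(1). \tag{16}$$

If $\kappa>\delta$, it follows from (3) that every fit with positive training loss has norm at least $\rho^*_\kappa-o(1)$.

**Step 2: a criterion valid at both sample sizes.** Let $\kappa=\kappa_t>\delta$, and let $\epsilon$ be small. Suppose that $\tau\in\mathcal T$ and $b\in\mathbb R^J$ satisfy

$$d(\tau)-\delta_n\le\epsilon,\qquad \|b_-\|\le\epsilon,\qquad \langle\tau,H(w)\rangle\le\epsilon\ \text{ whenever }H(w)\le b,\ \|w\|\le R. \tag{17}$$

We claim that every minimizer $w$ of $F_t$ on $\{H\le b\}$ satisfies

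$$F_t(w)>0,\qquad \|w\|=\rho^*_\kappa+O(\sqrt\epsilon)+o(1). \tag{18}$$

At $\tau^*$ we have $\beta_\kappa\le0$ and $V_\kappa=\psi_\kappa=\sqrt{\kappa-\delta_n}$. Apply (14) to the point given by (U) at $\tau^*$. We obtain $w'$ with $H(w')\le b$, $\|w'\|<R$ and

$$F_t(w')\le\psi_\kappa(\tau^*)+O(\epsilon)+o(1)\le\psi_\kappa(\tau)+O(\epsilon)+o(1).$$

The convex set $N=\{H\le b,\ F_t\le F_t(w')\}$ contains all minimizers. By (L) and (17), each $w\in N$ with $\|w\|\le R$ satisfies

$$\big(\|w\|-\rho_\kappa(\tau)\big)^2=O(\epsilon)+o(1),\qquad F_t(w)\ge\psi_\kappa(\tau)-\epsilon-o(1)>0.$$

Here $\rho_\kappa(\tau)=\rho_\kappa^*+O(\epsilon)+o(1)<R-1$. So $N$ misses the sphere of radius $R$. Since $N$ contains $w'$, it lies inside that sphere. This proves (18).

Condition (17) holds for $\tau^*$ and $b(r^\star)$ with $\epsilon=o(1)$. Taking $t=0$ and using Step 1 proves part 1.

**Step 3: the selected radius meets the criterion.** The inequality $T>1/(1-\delta)$ means $\bar\kappa>\delta$. By Step 2, $r^\star$ is admissible and its fold fits have norm $\rho^*_{\bar\kappa}+o(1)$. Lemma 2.1 and Step 1 give

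$$\mathrm{CV}(\hat r)=1+(\rho^*_{\bar\kappa})^2+o(1)=\mathrm{CV}(r^\star)+o(1). \tag{19}$$

Some fold fit at $\hat r$ therefore has norm at most $\rho^*_{\bar\kappa}+o(1)$. By (16) and (3), the vector $\tau=\tau_{\bar\kappa}(\hat r)$ satisfies $d(\tau)-\delta_n=o(1)$.

Since $\nabla d(\tau^*)=0$, inequality (13) gives $\|\beta_{\bar\kappa}(\tau)\|=o(1)$. Now (15) yields

$$\|b(\hat r)_-\|=o(1),\qquad \langle\tau,b(\hat r)\rangle=o(1).$$

Thus (17) holds with $\epsilon=o(1)$. That condition does not involve the sample size, so (18) applies with $t=0$. This proves part 2.

**Step 4: too few folds.** Let $J=1$ and $\delta>\bar\kappa$. Fix $B>0$ and choose a deterministic $a$ with $h(a)\le-B-1$ and $\|a\|\le C(B+1)$. For a constant $D>0$, put $\tilde w=Du(\tau^*)+a$.

In probability, $\|u(\tau^*)\|^2\to\delta$, $h(u(\tau^*))\to0$ and $\langle g,a\rangle\to0$. So whp $\tilde w$ lies in

$$W=\{w:H(w)\le-B,\ \|w\|\le D+C(B+1)\}.$$

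By (10), the expression inside the positive part of $\widetilde F_1(\tilde w)$ is at most

$$1+C(B+1)-D\big(\delta-\sqrt{\bar\kappa\delta}\big)+o_P(1).$$

This is negative whp for large $D$. By (6) with $v=0$, whp $F_1$ vanishes somewhere on $W$.

Every admissible radius then has $b(r)<-B$. Any point feasible for such a radius satisfies $-C\|w\|\le h(w)<-B$, so its risk exceeds $B^2/C^2$. Since $B$ is arbitrary, part 3 follows. ∎

### A.5 Proof of Theorem 3.3

The derivatives of $d$ are uniformly Lipschitz. Hence $d\to d_\infty$ locally uniformly, together with first derivatives.

By (12), the set $\{d_\infty<1\}$ is a bounded interval. The left side of (4) tends to $+\infty$ at its right endpoint. For $\tau\le\tau_\infty$ it is at most $\tau\sqrt{1-d_\infty(\tau)}$, which tends to zero at the left endpoint. So (4) has a solution $\tau_c$. Choose $R$ at least $2$ larger than both $\rho^*_{\bar\kappa}$ and $\sqrt{d_\infty(\tau_c)/(1-d_\infty(\tau_c))}$.

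The function $\sqrt d$ is convex, being the $L^2$ norm of a nonnegative function convex in $\tau$. Thus $\psi_\kappa$ is concave, and $V_\kappa$ is continuous and nondecreasing. Since $V_\kappa(\tau^*)=\sqrt{\kappa-\delta_n}>0$, the equation

$$\tau V_\kappa(\tau)=\mu$$

has a unique solution $\tau_\kappa[\mu]$ for each $\mu>0$. For $\mu$ in a compact subset of $(0,\infty)$, these solutions are bounded, so $V_\kappa=\mu/\tau$ is bounded away from zero at them.

The same uniqueness holds with $d_\infty$ in place of $d$, for every large $R$. Hence $\tau_c$ is unique, and the solutions converge to those of the limiting equation when $\mu$ converges.

Apply Lemma 3.1 to all $\tau_{\bar\kappa}[\mu]$ and $\tau_1[c\mu]$ with $\mu$ in the grid. A penalized fit minimizes $\frac12F_t^2+\mu H$. Take $\tau=\tau_{\kappa_t}[\mu]$, and let $w$ have objective value at most that of the point $w^\circ$ in (U). Using $\frac12F_t^2\ge VF_t-\frac12V^2$ and $\mu=V\tau$, we get

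$$V\big(F_t(w)+\tau H(w)\big)-\tfrac12V^2\le\tfrac12(V+\zeta_n)^2+V\tau\beta .$$

So $F_t(w)+\tau H(w)\le\psi+o(1)$. By (L), any such $w$ of norm at most $R$ has norm $\rho_{\kappa_t}(\tau)+o(1)$. If $\rho_{\kappa_t}(\tau)\le R-1$, this holds for all such $w$, because they form a convex set containing $w^\circ$.

At the grid point converging to $\mu_T$ we have $\tau_{\bar\kappa}[\mu]\to\tau_\infty$. The fold risks there converge to $\delta/(\bar\kappa-\delta)$. By Lemma 2.1, some fold fit at $\hat\mu$ has at most this risk plus $o(1)$.

It follows that $d(\tau_{\bar\kappa}[\hat\mu])\to\delta$. Therefore $\tau_{\bar\kappa}[\hat\mu]\to\tau_\infty$ and $\hat\mu\to\mu_T$. Then $\tau_1[c\hat\mu]\to\tau_c$, which gives the stated risk.

That risk equals $\delta/(1-\delta)$ exactly when $\tau_c=\tau_\infty$. By (4), this means $\sqrt{1-\delta}=c\sqrt{\bar\kappa-\delta}$. ∎

### A.6 Proof of Corollary 3.1

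Let $Z$ be standard normal with density $\varphi$, and put $q(\tau)=\mathbb E(|Z|-\tau)_+^2$. With $\nu_1=\sqrt n$,

$$d_\infty(\tau)=s(1+\tau^2)+(1-s)q(\tau).$$

This function is strictly convex, with $d_\infty(0)=1$ and $d_\infty'(0)<0$. Its minimum $\delta(s)$ is continuous, lies in $[s,1)$ and tends to zero with $s$. Let $s_T$ be the least $s$ with $\delta(s)=\bar\kappa$. For $s<s_T$, Theorems 3.2 and 3.3 apply, and $\delta/(1-\delta)<T-1$.

Gaussian integration by parts gives $q-\tau q'/2=\mathbb P(|Z|>\tau)$. So (4) becomes

$$(1-s)\,\tau_c\,\mathbb P(|Z|\le\tau_c)=c\,\tau_\infty\sqrt{(\bar\kappa-\delta)(1-d_\infty(\tau_c))}. \tag{20}$$

As $s\uparrow s_T$, the number $\tau_\infty\le s^{-1/2}$ stays bounded and the right side tends to zero. Hence $\tau_c\to0$ and $d_\infty(\tau_c)\to1$. This proves part 1.

For part 2, the optimality condition is

$$s\tau_\infty=(1-s)\,\mathbb E(|Z|-\tau_\infty)_+\le2\varphi(\tau_\infty).$$

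The equality shows that $\tau_\infty\to\infty$ as $s\downarrow0$. Since $q(\tau)\le\mathbb P(|Z|>\tau)\le2\varphi(\tau)$ for $\tau\ge1$, we get $\delta\le6\tau_\infty\varphi(\tau_\infty)$.

If $c^2\bar\kappa<1$, equation (20) forces $\tau_c\le\tau_\infty-3$ for small $s$. Then

$$q(\tau_c)\ge\mathbb P(|Z|\ge\tau_\infty-2)\ge2\varphi(\tau_\infty-1)=2e^{\tau_\infty-1/2}\varphi(\tau_\infty).$$

Therefore $d_\infty(\tau_c)/\delta\to\infty$, which proves part 2. ∎

### A.7 Proof of Theorem 4.1

We use the notation and events of Appendix A.4. Steps 1 and 2 and equation (19) did not use $\nabla d(\tau^*)=0$. By (19), $r^\star\in\mathcal R_\epsilon$ for large $n$. Hence $\|b(\hat r^\epsilon)_-\|=o(1)$.

Each $r\in\mathcal R_\epsilon$ has a fold fit of norm at most $\rho^*_{\bar\kappa}+O(\epsilon)$. By (16) and (3), $\tau=\tau_{\bar\kappa}(r)$ satisfies $d(\tau)-\delta_n=O(\epsilon)$. The growth condition gives $\|\tau-\tau^*\|\le C_1\sqrt\epsilon$ for a constant $C_1$.

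Let $\|w\|\le R$ and $H(w)\le b(\hat r^\epsilon)$, and consider each coordinate $i$.

- If $\tau_i^*\le C_1\sqrt\epsilon$, then $\tau_i^*H_i(w)\le C_1\sqrt\epsilon\,(CR+1)$.
- If $\tau_i^*>C_1\sqrt\epsilon$, then $\partial_id(\tau^*)=0$, and $\tau_i>0$ for every $r\in\mathcal R_\epsilon$. By (15) and (13), $b_i(r)=\beta_{\bar\kappa,i}(\tau)=O(\sqrt\epsilon)$ for all these $r$. Hence $\tau_i^*H_i(w)\le O(\sqrt\epsilon)$.

Since $J$ is bounded, (17) holds for $\tau^*$ and $b(\hat r^\epsilon)$ with tolerance $O(\sqrt\epsilon)$. Equation (18) with $t=0$ completes the proof. ∎
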